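# Bi-criteria Projective Clustering with Flats through Input Points: Exponentially Many Flats and a √2 Barrier

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman, Fiat, Segev and Sharir approximate the best $k$ $j$-dimensional flats for $n$ points in $\mathbb{R}^d$ by flats that are each spanned by $j+1$ input points. Both their approximation factor and their number of flats are exponential in $j$. We study how far these bounds can be improved when the flats must be spanned in this way.

For every fixed factor $\beta>\sqrt2$, the number of spanned flats needed in the worst case is $k\cdot2^{\Theta(j)}$ as $j$ grows. For every fixed $\beta<\sqrt2$ it is $\Theta(n/j)$, the order of a trivial exact cover. With polynomially many spanned flats the factor is $\Omega((j/\log j)^{1/4})$. The lower bounds are unconditional, use high-dimensional inputs, and hold for each of the median, (root) mean and center objectives. They do not apply to unrestricted flats.

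For fixed $\varepsilon>0$, we also give a randomized algorithm that finds $k\cdot2^{O(j)}\log n$ spanned flats with factor $\sqrt2+\varepsilon$ for all three objectives at once. It succeeds with probability at least $1/2$ and keeps the original running time $dn\cdot(2jk)^{O(j)}$.

**Keywords:** projective clustering, bi-criteria approximation, lower bounds, volume sampling

## 1. INTRODUCTION

Projective clustering asks for a few flats that lie close to a given set $P$ of $n$ points in $\mathbb{R}^d$. For a set $F$ of flats, let $\mathrm{dist}(p,F)$ be the Euclidean distance from $p$ to the nearest one, and put
$$\mathrm{cost}_\nu(F)=\Big(\sum_{p\in P}\mathrm{dist}(p,F)^\nu\Big)^{1/\nu}.$$
The values $\nu=1,2,\infty$ give the *median*, *mean* and *center* objectives. A factor $\beta$ for the mean is thus a factor $\beta^2$ for the sum of squares. Let $\mathrm{OPT}_\nu$ be the least cost of $k$ flats of dimension $j$. An $(\alpha,\beta)$ *bi-criteria approximation* consists of $\alpha$ such flats whose cost is at most $\beta\cdot\mathrm{OPT}_\nu$.

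Feldman, Fiat, Segev and Sharir [7] gave a linear-time algorithm with $\alpha=\log n\cdot(jk\log\log n)^{O(j)}$ and $\beta=2^{j+2}$. It samples points, keeps the flats through $(j+1)$-tuples of the samples, discards the nearer half of the input, and repeats. Call the affine hull of at most $j+1$ points of $P$ a *spanned flat*. Such flats require no numerical optimization and are described by $j+1$ indices into the data. We ask which of the two exponentials in [7] is forced by their use.

Earlier work on this restriction concerns mainly a single flat or subspace. Shyamalkumar and Varadarajan [10] obtained a factor $2^{O(j)}$, and a maximum-volume argument of Chierichetti et al. [4] gives $j+1$. For the mean, Deshpande et al. [6] showed that the best subspace spanned by $j$ input points has factor $\sqrt{j+1}$, and that this is tight. Dan et al. [5] extended these bounds to entrywise $\ell_p$ norms, tightly for $p\ge2$. These tight examples have only $j+1$ points, so two subspaces fit them exactly, and they say nothing about bi-criteria approximation. Lower bounds for the span of many input points are known in non-Euclidean norms [11, 12]. For the Euclidean mean, however, the span of $O(j)$ points already gives a constant factor [9].

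Our main result is that a constant factor requires exponentially many spanned flats, however they are chosen. The exponential factor, on the other hand, can be lowered to $\sqrt2+\varepsilon$, and $\sqrt2$ is the limit. Table 1 lists the bounds.

| Flats | $\alpha$ | $\beta$ | Type of result | Ref. |
|---|---|---|---|---|
| spanned | $\log n\,(jk\log\log n)^{O(j)}$ | $2^{j+2}$ | time $dn(2jk)^{O(j)}$ | [7] |
| unrestricted | $O(k\log n)$ | $1+\varepsilon$ | time $O(dnjk)+d\,\mathrm{poly}(j,k)+2^{\mathrm{poly}(j,k)}\log^2n$ | [8] |
| spanned | $k\,2^{O(j)}\log n$ | $\sqrt2+\varepsilon$ | time $dn(2jk)^{O(j)}$ | ⋆ |
| spanned | $k(2j)^{O(1)}2^{O(j/(\beta-\sqrt2)^2)}$ | any $\beta>\sqrt2$ | existence | ⋆ |
| spanned | $\Omega(k)\cdot2^{\Omega(j/\beta^4)}$ | $1\le\beta\le c'j^{1/4}$ | lower bound | ⋆ |
| spanned | $\Omega(n/j)$ | fixed $\beta<\sqrt2$ | lower bound | ⋆ |

**Table 1:** Bi-criteria projective clustering. Rows marked ⋆ are proved here. The parameter $\varepsilon>0$ is fixed, and $c'>0$ is an absolute constant. The entry from [8] is for the median and the mean.

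### 1.1 Some implications of the bounds

Suppose that an algorithm outputs $\mathrm{poly}(j,k,d,\log n)$ spanned flats. Applying Theorem 2.1 with $k=1$, and with $n$ a large enough power of $j$, shows that its worst-case factor is $\Omega((j/\log j)^{1/4})$, even with unlimited running time. Theorem 2.4 shows that a $(1+\varepsilon)$-approximation with few flats, such as that of Feldman and Langberg [8], must use flats that are not spanned.

When $\beta$ grows with $j$, a gap remains between the exponents $j/\beta^4$ and $j/\beta^2$ in Table 1. We do not close it in general. We do close it for one sampling round of the kind used in [7], when $2\le\beta=o((j/\log j)^{1/4})$. The best of $j^{O(j)}$ random spanned flats then approximates, in the worst case, a $2^{-\Theta(j/\beta^2)}$ fraction of the points within factor $\beta$ (Theorem 2.3 and Lemma 2.8).

## 2. RESULTS

### 2.1 Informal overview

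Let the points lie at distance 1 from a flat $f$ and be spread widely along it. A flat through $j+1$ of them reaches another point $p$ by interpolation. In doing so it combines their offsets from $f$, with the interpolation coefficients $\lambda$.

- If the offsets are nearly orthogonal, the error at $p$ is of order $\|\lambda\|$.
- For Gaussian positions along $f$, *every* choice of spanning points has large coefficients for all but $O(j)$ points. This stays true when there are exponentially many points to choose from.
- In the other direction, any input has a choice of spanning points for which a typical error is large in only $O(j/\beta^2)$ directions.
- We cut the space of these directions into $2^{O(j/\beta^2)}$ cells. Exchanging one spanning point for a point of a cell corrects the error for that cell.

### 2.2 The Lower Bounds

**Notation.** Throughout, $1\le j<d$, and $\nu$ ranges over $\{1,2,\infty\}$. We write $\mathrm{flat}(X)$ for the affine hull of $X$ and $\mathrm{sp}(X)$ for its linear span. (In [7] a degenerate hull is extended arbitrarily to a $j$-flat, and the analysis does not depend on the extension.) We fix the constants $a=1/(2\cdot156^2)$ and $c=a^2/10^4$, which we have not tried to optimize.

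**THEOREM 2.1.** *Let $j,k\ge1$ and $\beta\ge1$, and let $m$ be an integer with $12j\le m\le j\,e^{cj/\beta^4}$. There is a set $P$ of $n=km$ points in dimension $O(kj\log m)$ such that every set $F$ of at most $n/(24j)$ spanned flats satisfies*
$$\mathrm{cost}_\nu(F)>\beta\cdot\mathrm{OPT}_\nu\qquad(\nu=1,2,\infty).$$
*This remains true if the members of $F$ are arbitrary flats, each contained in the linear span of at most $j+cj/\beta^2$ points of $P$.*

The largest allowed $m$ gives a lower bound of $\Omega(k\,e^{cj/\beta^4})$ flats in dimension $O(kj^2)$. We derive the theorem from the following construction, which is proved in Section 3.

**THEOREM 2.2.** *Let $s,m$ be integers with $1\le s\le j/2$ and $m\ge2j$. Put $H=3j\ln(em/j)+2$ and $\Delta=\frac1{52}\sqrt{j/s}$. In each case below there is a set of $m$ points in dimension $O(j\log m)$, all at distance 1 from one $j$-dimensional linear subspace, with the stated property.*

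*(a) If $s^2\ge H$: for every subset $S$ of size $j+s$, at most $3j$ of the points are at distance less than $\Delta$ from $\mathrm{sp}(S)$.*

*(b) If $js\ge H$: for all but a fraction $2je^{-s^2}$ of the subsets $S$ of size $j+s$, at most $2j^2$ of the points are at distance less than $\Delta$ from $\mathrm{sp}(S)$.*

PROOF OF THEOREM 2.1. The hypothesis on $m$ gives $cj/\beta^4>2$. Hence the last assertion of the theorem includes the case of spanned flats. Put
$$s=\lfloor j/(156\beta)^2\rfloor,\qquad\text{so that}\quad s\ge aj/\beta^2\quad\text{and}\quad\Delta\ge3\beta.\tag{2.1}$$
Then $H\le5j+3cj^2/\beta^4\le6cj^2/\beta^4\le s^2$, so Theorem 2.2(a) applies. Let $P$ consist of $k$ copies of that set, placed in mutually orthogonal linear subspaces. Clearly $\mathrm{OPT}_\nu\le n^{1/\nu}$.

Each flat of $F$ lies in $\mathrm{sp}(X)$ for some $X\subseteq P$ with $|X|\le j+s$. Let $P_i$ be one of the copies. Projecting orthogonally onto its subspace shows that
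$$\mathrm{dist}(p,\mathrm{sp}(X))\ge\mathrm{dist}(p,\mathrm{sp}(X\cap P_i))\qquad(p\in P_i).$$

For each $i$, list the sets $X\cap P_i$, and repeatedly merge two that both have size at most $(j+s)/2$. At the end, at most one set of that size remains for each copy. The sizes sum to at most $(j+s)|F|$, so at most $k+2|F|$ sets remain in total. Extend each of them, within its copy, to size $j+s$.

By Theorem 2.2(a), at most $3j(k+2|F|)\le n/4+n/4$ points are at distance less than $3\beta$ from $F$. Therefore $\mathrm{cost}_\nu(F)\ge3\beta(n/2)^{1/\nu}>\beta n^{1/\nu}$. □

For flats spanned by random points, the exponent improves from $j/\beta^4$ to $j/\beta^2$.

**THEOREM 2.3.** *Let $1\le\beta\le(cj)^{1/4}$. There is a set $P$, all of whose points are at distance 1 from one $j$-flat, with the following property. For all but a fraction $e^{-cj^2/\beta^4}$ of the tuples $X\in P^{j+1}$, at most a fraction $e^{-cj/\beta^2}$ of $P$ lies within distance $\beta$ of $\mathrm{flat}(X)$.*

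PROOF. Choose $s$ as in (2.1). Then $s\ge a\sqrt{j/c}=100\sqrt j$. For $m=\lfloor je^{s/4-1}\rfloor$ we have $m\ge 2j$ and $H\le3js/4+2\le js$, so Theorem 2.2(b) applies.

Extend the points of a uniformly random tuple $X$, at random, to a set $S$ of size $j+s$. By symmetry $S$ is uniformly distributed, and $\mathrm{flat}(X)\subseteq\mathrm{sp}(S)$. The claim now follows from
$$2je^{-s^2}\le e^{-s^2/2}\le e^{-cj^2/\beta^4},\qquad 2j^2/m\le e^{-s/8}\le e^{-cj/\beta^2}.\qquad\square$$

Below $\sqrt2$, no bound independent of $n$ is possible, even for lines.

**THEOREM 2.4.** *Let $j,k\ge1$, $n\ge j+2$ and $1\le\beta<\sqrt2$. There is a set of $n$ points in $\mathbb{R}^{j+n}$ for which every set $F$ of at most $(\sqrt2-\beta)n/(2j+2)$ spanned flats has $\mathrm{cost}_\nu(F)>\beta\cdot\mathrm{OPT}_\nu$ for $\nu=1,2,\infty$.*

PROOF. For large $R$ and $K$, let $x_i=R^i$ and $p_i=(Kx_i,Kx_i^2,\dots,Kx_i^j,\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th unit vector of $\mathbb{R}^n$. All points are at distance 1 from $\mathbb{R}^j\times\{0\}$, so $\mathrm{OPT}_\nu\le n^{1/\nu}$.

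Let $B$ be a set of $j+1$ indices, and let $i\notin B$. Exactly one affine combination of the points $p_b$, $b\in B$, agrees with $p_i$ in the first $j$ coordinates. Its weights are the Lagrange coefficients
$$w_b=\prod_{b'\in B\setminus\{b\}}\frac{x_i-x_{b'}}{x_b-x_{b'}}.$$
For $b=\min B$, each numerator has absolute value at least $(1-1/R)x_{b'}$, and each denominator has absolute value at most $x_{b'}$. Thus $\|w\|\ge(1-1/R)^j$. As $K\to\infty$, the squared distance from $p_i$ to the flat spanned by these points tends to $1+\|w\|^2$.

Hence, for any $\beta'<\sqrt2$, we can choose $R$ and then $K$ so that every spanned flat is at distance at least $\beta'$ from all points except those that span it. Put $x=(\sqrt2-\beta)/2$. At least $(1-x)n$ points are then at distance at least $\beta'$ from $F$, and so $\mathrm{cost}_\nu(F)\ge\beta'(1-x)n^{1/\nu}$. Since $\sqrt2(1-x)>\beta$, it suffices to take $\beta'$ close to $\sqrt2$. □

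### 2.3 The Algorithm

We first show that, for a fixed factor above $\sqrt2$, Theorem 2.1 is tight up to the constant in the exponent. Here $\varepsilon$ may be any positive number, and the implied constants are absolute.

**THEOREM 2.5.** *For $j\ge1$ and $\varepsilon>0$ there is an integer $N=N(j,\varepsilon)=(2j)^{O(1)}2^{O(j/\varepsilon^2)}$ with the following property. For every finite $P\subset\mathbb{R}^d$ and every set $F^*$ of $k$ $j$-flats, some set $F$ of at most $kN$ spanned flats satisfies*
$$\mathrm{dist}(p,F)\le(\sqrt2+\varepsilon)\,\mathrm{dist}(p,F^*)\qquad\text{for every }p\in P.$$

**Lifting.** Given a $j$-flat $f$, choose Cartesian coordinates in which $f=\mathbb{R}^j\times\{0\}$. For a point $p=(y,y')\notin f$, define
$$u_p=\frac{(1,y)}{\mathrm{dist}(p,f)}\in\mathbb{R}^{j+1},\qquad z_p=\frac{y'}{\mathrm{dist}(p,f)}.$$
Note that $z_p$ is a unit vector. Scaling each point by its error in this way follows [4]. We say that a flat $g$ *serves* $p$ if $\mathrm{dist}(p,g)\le(\sqrt2+\varepsilon)\,\mathrm{dist}(p,f)$. The next theorem is proved in Section 4.

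**THEOREM 2.6.** *There is an explicit $N=N(j,\varepsilon)=(2j)^{O(1)}2^{O(j/\varepsilon^2)}$ for which the following holds. Let $C$ be a finite set disjoint from a $j$-flat $f$, and let $\emptyset\ne C'\subseteq C$. Then there are a quadratic form $\psi$ on $\mathbb{R}^{j+1}$ and a graph on $C_\psi=\{p\in C:\psi(u_p)\le1\}$ such that:*

*(i) $C'\subseteq C_\psi$;*

*(ii) every independent set has at most $N$ vertices;*

*(iii) for each $q\in C_\psi$, some flat spanned by at most $j+1$ points of $C'\cup\{q\}$ serves $q$ and all its neighbors.*

PROOF OF THEOREM 2.5. Assume first that $F^*$ avoids $P$. For each $f\in F^*$, apply Theorem 2.6 with $C=C'$ equal to the set of points whose nearest flat is $f$, if it is nonempty. The flats given by (iii) for a maximal independent set serve all of $C$.

A general $F^*$ is a limit of sets of flats that avoid $P$. There are only finitely many sets of spanned flats, so one of them works along a subsequence, and hence in the limit. □

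The algorithm is given in Figure 1. It follows the sample-and-discard scheme of [7], but each round keeps just one flat and discards a small fraction of the points. Judging a candidate by its nearest points is in the spirit of the robust medians of [8].

> **Algorithm** SPANNED-FLATS$(P,k,j,\varepsilon)$
>
> 1. Set $\delta\leftarrow\dfrac{\varepsilon/2}{\sqrt2+\varepsilon}$, $\ \eta\leftarrow\dfrac{\delta}{4kN(j,\varepsilon/2)}$, $\ Q\leftarrow P$, $\ F\leftarrow\emptyset$.
> 2. For $t=1,2,\dots$, while $Q\ne\emptyset$:
>    - Draw $2\lceil c_0(jk/\delta)^2\ln(2t)\rceil$ independent uniform samples from $Q$. Each choice of $j+1$ of the samples spans a *candidate* flat.
>    - For each candidate, compute the $\lceil\eta|Q|\rceil$-th smallest of its distances to the points of $Q$. Let $g_t$ be a candidate with the least such value, and call that value $\varrho_t$.
>    - Add $g_t$ to $F$, and remove from $Q$ the $\lceil\eta|Q|\rceil$ points nearest to $g_t$.
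> 3. Return $F$.

**Figure 1:** The algorithm. Here $c_0$ is a sufficiently large absolute constant.

**THEOREM 2.7.** *For $n\ge2$, SPANNED-FLATS returns $k(2j)^{O(1)}2^{O(j/\varepsilon^2)}\log n$ spanned flats, in time $dn\cdot(2jk)^{O(j)}2^{O(j/\varepsilon^2)}$ on a real RAM. With probability at least $1/2$,*
$$\mathrm{cost}_\nu(F)\le(\sqrt2+\varepsilon)\,\mathrm{OPT}_\nu\qquad\text{simultaneously for }\nu=1,2,\infty.$$

The proof rests on the following analysis of one round.

**LEMMA 2.8.** *Fix a set $F^*$ of $k$ $j$-flats, and condition on the set $Q$ at the start of round $t$. Let $\theta$ be the $\lceil\delta|Q|\rceil$-th smallest value of $\mathrm{dist}(p,F^*)$ over $p\in Q$. Then $\varrho_t\le(\sqrt2+\varepsilon/2)\theta$ with probability at least $1-1/(12t^2)$.*

PROOF. The variable $\varrho_t$ takes finitely many values and does not depend on $F^*$, while $\theta$ is continuous in $F^*$. So we may assume that $F^*$ avoids $Q$. Then some $f\in F^*$ is within distance $\theta$ of a set $C\subseteq Q$ with $|C|\ge\delta|Q|/k$.

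Consider the ranges $\{p\in C:\psi(u_p)>1\}$, where $\psi$ is any quadratic form. They are defined by linear inequalities in $u_pu_p^T$, so their VC-dimension is $V=O(j^2)$. The net theorem [3] states that $O(\xi^{-1}(V\log\xi^{-1}+\log\phi^{-1}))$ uniform samples meet every range of size at least $\xi|Q|$, with probability at least $1-\phi$. Apply it to the first half of the sample, with $\xi=\delta/(2k)$ and $\phi=1/(24t^2)$, and assume that this event occurs.

Since $C$ is itself a range, the set $C'$ of those samples that lie in $C$ is nonempty. Apply Theorem 2.6 with $\varepsilon/2$ in place of $\varepsilon$. By (i), the range $C\setminus C_\psi$ contains none of these samples. Hence $|C_\psi|\ge\delta|Q|/(2k)$.

Call a vertex *heavy* if its closed neighborhood has at least $|C_\psi|/(2N)$ vertices. Take a maximal independent set among the vertices that are not heavy. It dominates them and has size at most $N$, so fewer than $|C_\psi|/2$ vertices are not heavy. Thus at least $\delta|Q|/(4k)$ vertices are heavy, and the second half of the sample contains one with probability at least $1-\phi$.

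By (iii), some candidate then serves at least $|C_\psi|/(2N)\ge\eta|Q|$ points of $C$. Each of these is within distance $(\sqrt2+\varepsilon/2)\theta$ of the candidate. □

PROOF OF THEOREM 2.7. Fix an optimal solution for each of the three objectives. Since $3\sum_t1/(12t^2)<1/2$, with probability at least $1/2$ the conclusion of Lemma 2.8 holds in every round for all three.

Let $F^*$ be one of these solutions, and let $D_1\ge\dots\ge D_n$ be the distances from the points to $F^*$. Number the points $p_1,\dots,p_n$ in reverse order of removal. In the round that removes $p_i$ we have $|Q|\ge i$, and more than $(1-\delta)|Q|$ points are at distance at least $\theta$ from $F^*$. Consequently,
$$\mathrm{dist}(p_i,F)\le(\sqrt2+\varepsilon/2)\,D_{\lceil(1-\delta)i\rceil}.$$
This proves the bound for $\nu=\infty$.

For every $l$, at most $l/(1-\delta)$ indices $i$ satisfy $\lceil(1-\delta)i\rceil\le l$. Summation by parts therefore gives
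$$\sum_iD^\nu_{\lceil(1-\delta)i\rceil}\le\frac1{1-\delta}\sum_iD_i^\nu\qquad(\nu=1,2).$$
The other two bounds follow, because $(\sqrt2+\varepsilon/2)/(1-\delta)=\sqrt2+\varepsilon$.

It remains to bound the size and the time. In round $t$ we have $|Q|\le n(1-\eta)^{t-1}$, so there are at most $1+\eta^{-1}\ln n$ rounds, each adding one flat. Since $(\ln2t)^{j+1}\le2t\,(j+1)!$, round $t$ has at most $t\,(jk/\delta)^{O(j)}$ candidates. Each takes $O(dj^2|Q|)$ time, using linear-time selection. As $\sum_tt(1-\eta)^{t-1}=\eta^{-2}$, the total time is $dn\,\eta^{-2}(jk/\delta)^{O(j)}$. Substituting $1/\delta=2+2\sqrt2/\varepsilon$ gives the stated bounds. □

**One round is optimal.** Suppose that all points are at distance 1 from one $j$-flat, and let $2\le\beta=o((j/\log j)^{1/4})$. By Lemma 2.8 with $k=t=1$, the best of $j^{O(j)}$ candidates is, with probability at least $11/12$, within distance $\beta$ of a $2^{-O(j/\beta^2)}$ fraction of the points. For the set of Theorem 2.3, a union bound shows that with probability $1-o(1)$ none of $j^{O(j)}$ random candidates exceeds the fraction $e^{-cj/\beta^2}$. This remains true if the tuples are drawn from adaptively chosen subsets containing at least half of the points, since that raises the probability of a tuple by a factor of at most $2^{j+1}$.

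## 3. PROOF OF THEOREM 2.2

The points consist of a Gaussian part and a nearly orthonormal part. Examples of this general shape were used for column subset selection in $\ell_1$ by Song, Woodruff and Zhong [11].

We cut a spanning set into about $j/(2s)$ blocks and study each block after projecting out all the other spanning points. Lemma 3.1 shows that a new Gaussian vector is then very unlikely to have small coefficients on that block. A union bound makes this hold for all blocks at once, and the contributions of the blocks add up.

**LEMMA 3.1.** *Let $G$ be an $s\times2s$ matrix with $\|G\|_F^2\le8s^2$, and let $g$ be a standard Gaussian vector in $\mathbb{R}^s$. The probability that $g=G\lambda$ for some $\lambda$ with $\|\lambda\|\le1/13$ is at most $e^{-s}$.*

PROOF. The vectors $G\lambda$ form an ellipsoid of volume $13^{-s}\omega_s\det(GG^T)^{1/2}$, where $\omega_s\le(2\pi e/s)^{s/2}$ is the volume of the unit ball. By the AM–GM inequality, $\det(GG^T)\le(8s)^s$. The Gaussian density is at most $(2\pi)^{-s/2}$. So the probability is at most $(\sqrt{8e}/13)^s\le e^{-s}$. □

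Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb{R}^j$. A *pair* $(A,T)$ consists of disjoint index sets with $|A|=j-s$ and $|T|=2s$. Let $\pi_A$ be the orthogonal projection onto the orthogonal complement of $\mathrm{sp}\{g_l:l\in A\}$, which almost surely has dimension $s$. We use two definitions.

- The pair is *tame* if $\sum_{l\in T}\|\pi_Ag_l\|^2\le8s^2$.
- The pair *captures* an index $i\notin A\cup T$ if $\pi_Ag_i=\sum_{l\in T}\lambda_l\pi_Ag_l$ for some $\lambda$ with $\|\lambda\|\le1/13$.

**LEMMA 3.2.** *A given pair fails to be tame with probability at most $e^{-s^2}$. For $1\le h\le j$, the probability that some tame pair captures at least $h$ indices is at most $e^{H-2-sh}$.*

PROOF. Given the vectors indexed by $A$, the sum in the definition of tameness is a $\chi^2$ variable with $2s^2$ degrees of freedom. By the Chernoff bound, it exceeds four times its mean with probability at most $(4e^{-3})^{s^2}\le e^{-s^2}$.

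Now condition on the vectors indexed by $A\cup T$, and suppose that the pair is tame. The other indices are captured independently, each with probability at most $e^{-s}$ by Lemma 3.1. So a given set $I$ of $h$ indices is captured with probability at most $e^{-sh}$. Each of $A,T,I$ has size at most $j$, so there are at most $(em/j)^{3j}=e^{H-2}$ triples $(A,T,I)$. □

We can now complete the construction.

PROOF OF THEOREM 2.2. In every index set $S$ of size $j+s$, fix in advance $b=\lfloor(j+s)/(2s)\rfloor$ disjoint blocks of size $2s$. Note that $j/(4s)\le b\le3j/(4s)$. Each block $T$ gives a pair $(S\setminus T,T)$. Call $S$ *tame* if all its $b$ pairs are tame.

In case (a), put $h=s$. There are at most $e^{H-2}$ pairs. By Lemma 3.2, with probability at least $1-2e^{-2}$, all pairs are tame and each captures fewer than $h$ indices.

In case (b), put $h=j$. The expected fraction of sets $S$ that are not tame is at most $je^{-s^2}$. By Markov's inequality and Lemma 3.2, with probability at least $1/2-e^{-2}$, this fraction is at most $2je^{-s^2}$ and every tame pair captures fewer than $h$ indices.

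In either case, fix such an outcome, and let $S$ be tame. Call an index *exceptional* if it lies in $S$ or is captured by one of the $b$ pairs of $S$. There are at most $j+s+bh$ exceptional indices. This is at most $3j$ in case (a) and at most $2j^2$ in case (b).

Let $i$ be an index that is not exceptional, and suppose that $g_i=\sum_{l\in S}\lambda_lg_l$. Applying $\pi_{S\setminus T}$ shows that the restriction of $\lambda$ to each block $T$ has norm greater than $1/13$. Hence
$$\|\lambda\|^2>\frac b{169}\ge\frac j{676s}=(2\Delta)^2.\tag{3.1}$$

Next, take unit vectors $w_1,\dots,w_m$ in dimension $O(j\log m)$ such that $\|\sum_lx_lw_l\|\ge\|x\|/2$ whenever $x$ has at most $2j$ nonzero entries. Normalized random sign vectors have this restricted isometry property with positive probability [2]. Define $p_i=(Kg_i,w_i)$, which is at distance 1 from $\mathbb{R}^j\times\{0\}$. Since $j+s+1\le2j$, for $S$ and $i$ as above and every $\lambda$ we have
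$$\Big\|p_i-\sum_{l\in S}\lambda_lp_l\Big\|\ge\max\Big\{K\Big\|g_i-\sum_{l\in S}\lambda_lg_l\Big\|,\ \frac{\|\lambda\|}2\Big\}.$$

If $\|\lambda\|\ge2\Delta$, the second term is at least $\Delta$. On the compact ball $\|\lambda\|\le2\Delta$, the quantity $\|g_i-\sum_l\lambda_lg_l\|$ has a positive minimum, by (3.1). There are finitely many choices of $S$ and $i$, so one sufficiently large $K$ makes the first term at least $\Delta$ on this ball for all of them. Thus only exceptional points can be at distance less than $\Delta$ from the span of a tame set. □

## 4. PROOF OF THEOREM 2.6

Lemma 4.1 expresses distances through the lifted vectors. Lemma 4.2 finds a basis whose interpolation errors have quickly decaying singular values, on average over the points. Lemma 4.3 replaces this average guarantee by a guarantee for each point, using $O(j^2)$ bases. We then group points with similar errors into cells and correct the error by one exchange.

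Let $L=\mathrm{sp}\{u_p:p\in C'\}$ and $r=\dim L$, so $1\le r\le j+1$. Put
$$\gamma=\varepsilon/5,\qquad\tau=\lceil92(j+1)/\gamma^2\rceil.$$
By appending zeros, we may assume that the vectors $z_p$ have at least $\tau$ coordinates. A *basis* is a set $B\subseteq C'$ whose vectors $u_b$ form a basis of $L$. Given $B$, define linear maps $\lambda$ and $X$ on $L$ by
$$u=\sum_{b\in B}\lambda_b(u)u_b,\qquad X(u)=\sum_{b\in B}\lambda_b(u)z_b.$$

**LEMMA 4.1.** *If $p\in C$, $A\subseteq C$ and $u_p=\sum_{b\in A}x_bu_b$, then*
$$\mathrm{dist}(p,\mathrm{flat}(A))\le\Big\|z_p-\sum_{b\in A}x_bz_b\Big\|\cdot\mathrm{dist}(p,f).$$

PROOF. Put $w_b=x_b\,\mathrm{dist}(p,f)/\mathrm{dist}(b,f)$. The first coordinate of the hypothesis says that $\sum w_b=1$. The other coordinates say that the point $\sum w_bb$ has the same projection on $f$ as $p$. The two points therefore differ by $\mathrm{dist}(p,f)(z_p-\sum x_bz_b)$. □

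The next lemma uses volume sampling [6]. Related expectations are computed in [1, 9].

**LEMMA 4.2.** *For every probability distribution $\mu$ on $C'$ with full support, there is a basis with the following two properties. First, $\sum_p\mu_p\|\lambda(u_p)\|^2\le2r$. Second, for every $i$, the $i$-th largest eigenvalue of $\Sigma=\sum_p\mu_pX(u_p)X(u_p)^T$ is at most $23r/i^2$.*

PROOF. Choose coordinates on $L$ in which $\sum_p\mu_pu_pu_p^T$ is the identity. Let $U$ and $Z$ be the matrices with rows $\sqrt{\mu_p}\,u_p^T$ and $\sqrt{\mu_p}\,z_p^T$. Then $U$ has orthonormal columns, and $\|Z\|_F=1$.

Choose an $r$-set $B$ with probability $\det(U_B)^2$, where the subscript selects rows. These probabilities sum to 1 by the Cauchy–Binet formula. For $Y=U_B^{-1}Z_B$ we have $X(u)=Y^Tu$ and $\Sigma=Y^TY$.

Let $E_i$ be the $i$-th elementary symmetric function of the eigenvalues of $\Sigma$. It is the sum of the squared $i\times i$ minors of $Y$. For index sets $I,J$ of size $i$, let $U^{I,J}$ be obtained from $U$ by replacing its columns $I$ with the columns $J$ of $Z$. Cramer's rule gives $\det Y_{I,J}=\pm\det(U^{I,J}_B)/\det(U_B)$. By Cauchy–Binet and Hadamard's inequality,
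$$\mathbb{E}\,(\det Y_{I,J})^2\le\det\big((U^{I,J})^TU^{I,J}\big)\le\prod_{l\in J}\|Z^{(l)}\|^2,$$
where $Z^{(l)}$ is column $l$ of $Z$. Summing over $I$ and $J$ yields
$$\mathbb{E}\,E_i\le\binom ri\frac{\|Z\|_F^{2i}}{i!}\le\frac{r^i}{(i!)^2}.$$

Put $\Lambda=\sum_p\mu_p\|\lambda(u_p)\|^2$. The same calculation for $i=1$, with the $z_p$ replaced by orthonormal vectors, gives $\mathbb{E}\,\Lambda\le r$. Therefore
$$\mathbb{E}\Big[\frac\Lambda{2r}+\sum_{i\ge1}\frac{(i!)^2E_i}{(3r)^i}\Big]\le\frac12+\sum_{i\ge1}3^{-i}=1.$$
Fix a basis for which the expression in brackets is at most 1. Then $\Lambda\le2r$, and the $i$-th eigenvalue is at most $E_i^{1/i}\le3r/(i!)^{2/i}\le3e^2r/i^2\le23r/i^2$. □

Given a basis and an orthonormal coordinate system for the space of the $z_p$, let $X_i(u)$ be the $i$-th coordinate of $X(u)$. We call the resulting quadratic form on $L$,
$$\varphi(u)=\frac{\|\lambda(u)\|^2}{4r}+\frac1{\gamma^2}\sum_i\min\{1,i/\tau\}^2X_i(u)^2,\tag{4.1}$$
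*admissible*.

**LEMMA 4.3.** *Some convex combination $\bar\varphi$ of at most $2r^2$ admissible forms satisfies $\bar\varphi(u_p)\le1$ for all $p\in C'$.*

PROOF. Given $\mu$ with full support, take the basis of Lemma 4.2 and use the ordered eigenvectors of $\Sigma$ as coordinates. Then
$$\sum_p\mu_p\varphi(u_p)\le\frac12+\frac{23r}{\gamma^2}\Big(\frac\tau{\tau^2}+\sum_{i>\tau}\frac1{i^2}\Big)\le\frac12+\frac{46r}{\gamma^2\tau}\le1.$$
The set of admissible forms is compact, so such a form exists for every distribution $\mu$ on $C'$. The minimax theorem now gives a form $\bar\varphi$ in their convex hull with $\bar\varphi(u_p)\le1$ for all $p\in C'$. Quadratic forms on $L$ constitute a space of dimension $r(r+1)/2$. By Carathéodory's theorem, $r(r+1)/2+1\le2r^2$ forms suffice. □

**LEMMA 4.4.** *The ellipsoid $\mathcal E=\{x:\sum_i\min\{1,i/\tau\}^2x_i^2\le\gamma^2\}$ can be partitioned into at most $(3e)^\tau$ parts of diameter at most $3\gamma$.*

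PROOF. The projection $\mathcal E'$ of $\mathcal E$ on the first $\tau$ coordinates has semi-axes $\gamma\tau/i\ge\gamma$. Take a maximal $\gamma$-separated subset of $\mathcal E'$. The open balls of radius $\gamma/2$ around its points are disjoint and lie in $\frac32\mathcal E'$. So it has at most $\prod_{i\le\tau}(3\tau/i)\le(3e)^\tau$ points.

Group the points of $\mathcal E$ according to the member of this subset that is nearest to their projection. The remaining coordinates of any point of $\mathcal E$ have norm at most $\gamma$. So each group has diameter at most $2\sqrt2\,\gamma\le3\gamma$. □

We are now in a position to define the graph.

PROOF OF THEOREM 2.6. Let $\pi$ be the orthogonal projection onto $L$, and put $\psi(u)=\bar\varphi(\pi u)+K\,\mathrm{dist}(u,L)^2$. Since $C$ is finite, we can take $K$ so large that $u_p\in L$ for every $p\in C_\psi$. Lemma 4.3 gives (i).

*Cells.* Assign each $p\in C_\psi$ to one of the admissible forms $\varphi$ in the combination $\bar\varphi$ for which $\varphi(u_p)\le1$. Let $B$ be the basis of that form. By (4.1), $\|\lambda(u_p)\|\le2\sqrt r$ and $X(u_p)\in\mathcal E$.

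Among the points assigned to $\varphi$, those with $\|\lambda(u_p)\|_\infty\le\gamma/r$ form one *special* cell. Divide the others into cells according to three labels:

- an index $b\in B$ that maximizes $|\lambda_b(u_p)|$;
- the interval containing $\lambda_b(u_p)$, in a fixed partition of $[-2\sqrt r,2\sqrt r]$ into at most $12r^3/\gamma^2+1$ intervals of length at most $\gamma^2/(3r^2)$;
- the part containing $X(u_p)$, in the partition of Lemma 4.4.

Join two points $p,q$ by an edge if they lie in the same cell and $\|z_p-z_q\|\le\sqrt2+\gamma$.

*Proof of (ii).* Suppose that $l\ge2$ points of one cell are independent. Their unit vectors $z_p$ have pairwise inner products less than $-\gamma$. Hence $0\le\|\sum z_p\|^2<l-\gamma l(l-1)$, and so $l<1+1/\gamma$. Multiplying by the number of cells, every independent set has size at most
$$2r^2\Big(1+r\big(12r^3/\gamma^2+1\big)(3e)^\tau\Big)\big(1+1/\gamma\big).$$
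Let $N$ be the ceiling of this expression at $r=j+1$. Since $1/\gamma^2\le\tau$, we have $N=(2j)^{O(1)}2^{O(j/\varepsilon^2)}$.

*Proof of (iii).* Let $p$ be $q$ or a neighbor of $q$, and let $B$ be the basis of their cell. Write $\rho_p=z_p-X(u_p)$, and similarly $\rho_q$. If the cell is special, then $\|\rho_p\|\le1+\gamma$, so $\mathrm{flat}(B)$ serves $p$ by Lemma 4.1.

Otherwise, let $b$ be the index that labels the cell. We use the flat spanned by $(B\setminus\{b\})\cup\{q\}$, which does not depend on $p$. Put $\kappa=\lambda_b(u_p)/\lambda_b(u_q)$. Since $|\lambda_b(u_q)|>\gamma/r$, the second label gives $|\kappa-1|\le\gamma/(3r)$. We have
$$u_p=\kappa u_q+\sum_{b'\in B\setminus\{b\}}\big(\lambda_{b'}(u_p)-\kappa\lambda_{b'}(u_q)\big)u_{b'}.$$
For this representation, the vector whose norm appears in Lemma 4.1 is $\rho_p-\kappa\rho_q$. Also $\|\rho_q\|\le1+\|\lambda(u_q)\|_1\le3r$. Therefore
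$$
\begin{aligned}
\|\rho_p-\kappa\rho_q\|&\le\|z_p-z_q\|+\|X(u_p)-X(u_q)\|+|\kappa-1|\,\|\rho_q\|\\
&\le(\sqrt2+\gamma)+3\gamma+\gamma=\sqrt2+\varepsilon.
\end{aligned}
$$
By Lemma 4.1, this flat serves $p$. □
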